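# Hardness of Reconstructing Polynomials Beyond Logarithmic Degree

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider the problem of fitting a polynomial over $\mathbb F_2$ to an efficiently samplable distribution of labeled points in $\{0,1\}^n$. Known hardness proofs lose a factor exponential in the degree $d$, and stop near $d=\log n$. The main application of the problem, learning constant-depth circuits with parity gates, needs larger degrees. We prove hardness in this range.

For every $d\le n^{1/4}$, it is NP-hard to tell whether some polynomial of degree $d$ fits a $1-\varepsilon$ fraction of the data or none fits more than $\frac12+\delta$. It is also NP-hard to tell whether a succinct polynomial of degree $n^\varepsilon$ fits *all* the data or no polynomial of degree $n^{1/7}$ fits more than $\frac12+2^{-n^{1/50}}$.

Under the randomized Exponential Time Hypothesis, our reduction shows that $\mathrm{AC}^0[2]$ cannot be weakly PAC-learned in polynomial time by $\mathrm{AC}^0[2]$ circuits of any constant depth. This holds even for targets of depth two, and needs no cryptographic assumption or unproved circuit lower bound.

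## 1 Introduction

In polynomial reconstruction we receive labeled points $(x,b)\in\mathbb F_2^n\times\mathbb F_2$ and look for a polynomial of degree at most $d$ that predicts the labels. Gopalan, Khot and Saket [GKS10] proved the first hardness result for $d\ge2$. For constant $d$, it is NP-hard to reach agreement $1-2^{-d}+\delta$, even when a linear function has agreement $1-\varepsilon$.

One of their motivations was an approach to learning circuits. That approach uses polylogarithmic degree and needs agreement only slightly above $\frac12$, so their theorem does not apply to it. This paper treats polylogarithmic and polynomial degrees.

### 1.1 Reconstruction in Large Degree

**Computational Learning:** The class $\mathrm{AC}^0[2]$ consists of constant-depth circuits with negations and unbounded fan-in AND, OR and XOR gates. Under every distribution, such a circuit of polynomial size is close to a polynomial of degree $(\log n)^{O(1)}$ [Raz87, Smo87]. As observed in [GKS10], a weak agnostic learner for these polynomials would therefore PAC-learn $\mathrm{AC}^0[2]$. The class is learnable in quasipolynomial time with membership queries under the uniform distribution [CIKK16].

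**Hardness Results:** Håstad [Hås01] settled the case $d=1$. Khot improved the soundness in [GKS10] to $\frac12+\delta$; his proof appears in [BGGS16]. It applies Viola's generator [Vio09], which needs linear tests to have bias about $\delta^{2^{d-1}}$. This confines the method to $d=O(\log n)$.

Sparse polynomials are hard to learn with unrestricted hypotheses under cryptographic assumptions [DV21, Var26]. Results based on the hardness of satisfiability typically restrict the hypothesis, for example to decision trees or DNFs [KST23] or to monotone circuits [CRGS26]. There are barriers to dropping such restrictions altogether [ABX08], and doing so is closely tied to witness encryption [GK25].

**Correlation Bounds:** Chattopadhyay, Hatami, Lee, Lovett, Tal and Viola [CHL+26] recently proved exponentially small correlation bounds for degrees above $\log n$. Li [Li26] obtained such bounds from the rank of multiplication by a leading form. We build on Li's method and reprove the part that we use.

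### 1.2 Our Results

An instance of PolyRec$(n)$ is a circuit that maps random bits to a pair $(x,b)\in\mathbb F_2^n\times\mathbb F_2$. The *agreement* of a function $P$ is $\Pr[P(x)=b]$. We use a sampler because any labeling of $m$ distinct points can be interpolated in degree $\log_2m$. (Split the points along a coordinate, interpolate the larger side, and correct the smaller side using one extra degree.)

**Theorem 1** *Fix $\varepsilon,\delta>0$ and a polynomial-time computable $d=d(n)$ with $1\le d\le n^{1/4}$. The following two kinds of instances of PolyRec$(n)$ are NP-hard to tell apart.*

1. YES INSTANCE: *Some polynomial of degree at most $d$, computed by a read-once formula, has agreement at least $1-\varepsilon$.*
2. NO INSTANCE: *Every polynomial of degree at most $d$ has agreement at most $\frac12+\delta$.*

Thus, unless NP has randomized quasipolynomial-time algorithms, polynomials of degree $\lceil\log^cn\rceil$ have no proper weak agnostic learner running in quasipolynomial time, for any $c$. This rules out the proper learner sought in the approach above.

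The second theorem has no noise, and lets the hypothesis have much larger degree than the target.

**Theorem 2** *Fix $\varepsilon>0$. The following two kinds of instances of PolyRec$(n)$ are NP-hard to tell apart.*

1. YES INSTANCE: *Some polynomial of degree at most $n^\varepsilon$ has agreement $1$. It is a product of matrices whose entries are distinct input variables.*
2. NO INSTANCE: *Every polynomial of degree at most $n^{1/7}$ has agreement at most $\frac12+2^{-n^{1/50}}$.*

The same reduction applies to circuits. The randomized Exponential Time Hypothesis (rETH) says that 3-SAT on $N$ variables has no bounded-error algorithm running in time $2^{o(N)}$. Learners below are distribution-free, use random examples, and succeed with probability $2/3$.

**Theorem 3** *Assume rETH. Fix integers $h,h'\ge1$ and $0<\eta<1$, and let $T=2^{(\log n)^{h+1-\eta}}$. No algorithm running in time $T$ learns $n$-variable $\mathrm{AC}^0[2]$ circuits of size $n$ and depth $2h$ to agreement $\frac12+\frac1T$, using $\mathrm{AC}^0[2]$ hypotheses of depth $h'$. For $h=1$ this holds for targets that are polynomials with at most $n$ monomials.*

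Appendix A proves a complementary result for linear targets with high noise.

**Theorem 4** *Assume that W[1] does not have randomized fixed-parameter algorithms, and fix integers $c,h\ge1$. Then the following cannot be done in time $(n/\theta)^c$: given $\theta$ and examples on which some parity has agreement at least $\frac12+\theta$, output a depth-$h$ $\mathrm{AC}^0[2]$ circuit with agreement at least $\frac12+\theta^c$.*

### 1.3 What Remains Open

Theorem 1 gives the target and the hypothesis the same degree, so it does not contain the non-proper theorem of [GKS10]. We do not prove NP-hardness for a linear target with small constant noise and a hypothesis of degree $\omega(\log n)$. In particular, we do not exclude a quasipolynomial-time learner for $\mathrm{AC}^0[2]$ that uses polynomials of larger degree than the approximator.

## 2 Overview of the Reductions

**Isolating One Linear Function:** For Theorem 1, we replace each bit $a_i$ of an instance of linear equations by a random input on which a fixed polynomial $G$ of degree $d$ takes the value $a_i$. A hypothesis induces a real function of $a$, whose Fourier coefficients are its correlations with sums of copies of $G$. We show that at most one coefficient is noticeable. The tool is an inequality with no loss in $d$: if two polynomials are both biased, then the leading form of their sum has large rank defect.

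**Hiding a Matrix Product:** For Theorem 2, an example is a table of matrices. Each assignment to a formula selects a sequence of them, and for a satisfying assignment their product is the label. A polynomial of low degree cannot detect a random hyperplane in high dimension. From this we deduce that, after random padding and a change of basis, it cannot distinguish two tables that compute the same function.

**Removing Assignments One at a Time:** If the formula is unsatisfiable, each assignment violates a clause, and that clause masks its product. We erase the label from the products one assignment at a time. There are exponentially many steps, but their total cost is small.

The last construction is a witness encryption scheme in the sense of [GGSW13], secure against polynomials. Passing through all assignments is the strategy of Gentry, Lewko and Waters [GLW14]. Random changes of basis go back to Kilian [Kil88], and the hidden coordinates resemble those of Okamoto and Takashima [OT10]. Hiding rank from weak circuits through the encodings of Ishai and Kushilevitz [IK02] is an idea of Degwekar, Vaikuntanathan and Vasudevan [DVV16].

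## 3 Leading Forms of Biased Polynomials

Polynomials are multilinear and over $\mathbb F_2$. Write $\operatorname{bias}(P)=|\mathbb E_x(-1)^{P(x)}|$ for uniform $x$. Let
$$\mathcal A_m=\mathbb F_2[x_1,\dots,x_m]/(x_1^2,\dots,x_m^2).$$

**Definition 1** *For $\omega\in\mathcal A_m$ with no constant term, let $\mu_\omega$ be multiplication by $\omega$ on $\mathcal A_m$. The rank defect of $\omega$ is $\nu(\omega)=1-2^{1-m}\operatorname{rank}\mu_\omega$.*

Since $\omega^2=0$, we have $0\le\nu(\omega)\le1$. Adding unused variables does not change $\nu$. The definition and the next lemma are from [Li26].

**Lemma 5**

1. *If $P$ has degree at most $d$, where $d\ge1$, and $\omega$ is its homogeneous part of degree $d$, then $\operatorname{bias}(P)\le\nu(\omega)$.*
2. *If $x$ and $y$ are disjoint sets of variables, then $\nu(\omega(x)+\omega'(y))=\nu(\omega)\nu(\omega')$.*

**Proof:** On the space of functions $\mathbb F_2^m\to\mathbb F_2$, multiplication by $P$ has rank $|P^{-1}(1)|$. In the monomial basis it raises degree by at most $d$, and the part that raises degree by exactly $d$ is $\mu_\omega$. By block triangularity, $|P^{-1}(1)|\ge\operatorname{rank}\mu_\omega$. The same holds for $P+1$, which gives Part 1.

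Since $\mu_\omega^2=0$, its Jordan form consists of blocks of size two and $2^m\nu(\omega)$ zero blocks of size one. Multiplication by $\omega(x)+\omega'(y)$ is $\mu_\omega\otimes I+I\otimes\mu_{\omega'}$. On the tensor product of two blocks, its rank is half the dimension, unless both blocks have size one, when it is zero. This gives Part 2. ∎

We need a version of Part 2 in which the variables are shared. It is analogous to the subadditivity of analytic rank [Lov19].

**Lemma 6** *For $\omega,\omega'\in\mathcal A_m$ without constant terms, $\nu(\omega)\nu(\omega')\le\nu(\omega+\omega')$. Hence if $P,Q$ have degree at most $d$ and $\phi$ is the degree-$d$ part of $P+Q$, then*
$$\operatorname{bias}(P)\operatorname{bias}(Q)\le\nu(\phi).$$

**Proof:** Since $(x_i+y_i)^2=0$, the substitution $y_i\mapsto x_i+y_i$ is an automorphism of $\mathcal A_{2m}$. So $\psi=\omega(x)+\omega'(x+y)$ has defect $\nu(\omega)\nu(\omega')$.

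Now $\psi$ equals $(\omega+\omega')(x)$ plus terms divisible by some $y_i$. Group the basis monomials by their $y$-part. Then $\mu_\psi$ is block triangular, with $2^m$ diagonal blocks equal to $\mu_{\omega+\omega'}$. Thus $\nu(\psi)\le\nu(\omega+\omega')$. The second claim follows from Lemma 5. ∎

Li builds forms of small defect by a sum-product recursion. A crude version is enough here.

**Lemma 7** *For all $d,\kappa\ge1$ there is an explicit homogeneous polynomial $F_{d,\kappa}$ of degree $d$, computed by a read-once formula on at most $10\kappa d^{3.322}$ variables, with $\nu(F_{d,\kappa})\le3^{-\kappa}$.*

**Proof:** Let $F_1$ be a variable, so that $\nu(F_1)=0$. Let $F_d$ be the sum of five copies of $F_{\lceil d/2\rceil}F_{\lfloor d/2\rfloor}$, with all ten factors on disjoint variables.

The normalized rank $(1-\nu)/2$ is multiplicative under disjoint products. If both factors have defect at most $1/3$, their product has defect at most $7/9$, and so $\nu(F_d)\le(7/9)^5<1/3$. The number of variables is at most $10^{\lceil\log_2d\rceil}\le10d^{3.322}$. Let $F_{d,\kappa}$ be the sum of $\kappa$ disjoint copies of $F_d$. ∎

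## 4 The Reduction from Linear Equations

For a distribution $\mathcal D$ on pairs $(a,b)\in\mathbb F_2^N\times\mathbb F_2$, let
$$\operatorname{lin}(\mathcal D)=\max_{S\subseteq[N]}\Big|\mathbb E\,(-1)^{b+\sum_{i\in S}a_i}\Big|.$$
Fix $d\ge2$ and put $F=F_{d,\kappa}$.

> **Algorithm 1** DEGREE LIFTING
> 1. Sample $(a,b)$ from $\mathcal D$.
> 2. For each $i\in[N]$, pick a uniform input $x^i$ to $F$ and set $u_i=a_i+F(x^i)$.
> 3. Output the point $(x^1,u_1,\dots,x^N,u_N)$ with label $b$.

Let $G_S=\sum_{i\in S}(u_i+F(x^i))$. This is a read-once formula of degree at most $d$, and it equals $\sum_{i\in S}a_i$ on every output. So each linear function gives a polynomial with the same agreement. We show that no polynomial of degree $d$ does noticeably better.

**Theorem 8** *On the output of Algorithm 1, every polynomial $P$ of degree at most $d$ satisfies*
$$|\mathbb E\,(-1)^{b+P}|\le\operatorname{lin}(\mathcal D)+2^N3^{-\kappa/2}.$$

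**Proof:** For each $a\in\mathbb F_2^N$, let $g(a)$ be the mean of $(-1)^P$ over Step 2. When $a$ is uniform, the output point is uniform. Hence the Fourier coefficients of $g$ satisfy $|\hat g(S)|=\operatorname{bias}(P+G_S)$.

For $S\ne S'$, the degree-$d$ part of $(P+G_S)+(P+G_{S'})$ is $\sum_{i\in S\triangle S'}F(x^i)$, whose defect is at most $3^{-\kappa}$. By Lemma 6, $|\hat g(S)|\,|\hat g(S')|\le3^{-\kappa}$. So every coefficient except the largest has magnitude at most $3^{-\kappa/2}$, and the largest has magnitude at most $1$. The claim now follows from
$$\mathbb E\,(-1)^{b+P}=\sum_S\hat g(S)\,\mathbb E_{\mathcal D}(-1)^{b+\sum_{i\in S}a_i}.\qquad ∎$$

**Proof of Theorem 1:** Consider systems of linear equations over $\mathbb F_2$ with exactly three variables each. Håstad [Hås01] shows that it is NP-hard to tell whether some assignment satisfies a $1-\varepsilon/2$ fraction or none satisfies more than $\frac12+\delta/2$.

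Let $\mathcal D$ output the coefficient vector and right side of a random equation. Complementing all variables changes the truth value of every equation. So in the second case $\operatorname{lin}(\mathcal D)\le\delta$.

Let $N$, which we may assume large, be the number of variables. Put $n=N^{20}$ and $\kappa=N^2$. If $d(n)=1$, use $\mathcal D$ itself. Otherwise use Algorithm 1, whose points have $O(N^3n^{0.831})\le n$ coordinates. Pad them with zeros. The error term in Theorem 8 is $o(1)$. A random equation can be sampled from fair bits with exponentially small error, so both cases of the theorem follow. ∎

## 5 Hiding Matrix Products from Polynomials

Fix $d,\kappa\ge1$. For random vectors $X,X'$ of the same length, define
$$\Delta(X,X')=\max_{\deg P\le d}\big|\Pr[P(X)=1]-\Pr[P(X')=1]\big|.$$
This distance satisfies the triangle inequality. It does not increase when both sides pass through an independently chosen random affine map. A bound on it that holds for every fixing of some shared randomness also holds without the fixing.

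Throughout, $\lambda$ is the number of variables of $F=F_{d+1,\kappa}$, and $\alpha=2\cdot3^{-\kappa}$.

**Lemma 9** *Let $Y\in\mathbb F_2^{m\times\lambda}$, $K\in\mathbb F_2^{\lambda\times z}$ and $Z\in\mathbb F_2^{m\times z}$ be independent and uniform. For all $m$ and $z$,*
$$\Delta\big((Y,YK),(Y,Z)\big)\le z\alpha.$$

**Proof:** Replacing the columns of $YK$ one at a time reduces the claim to $z=1$.

Turn the formula for $F$ into a series-parallel acyclic graph with $\lambda$ edges, labeled by variables. Add isolated vertices if necessary, and number the vertices $0,\dots,\lambda$ in topological order, with source $0$ and sink $\lambda$. Let $E(x)$ be the weighted adjacency matrix. Let $p_i(x)$ be the sum of the weights of all paths from $i$ to the sink, so that $p_0=F(x)$ and $p_\lambda=1$.

Let $A(x)$ be $I+E(x)$ with its last row replaced by $(1,0,\dots,0)$. Its upper left $\lambda\times\lambda$ block is invertible, and
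$$A(x)p(x)=(0,\dots,0,F(x))^{T}.$$

Choose a uniform $R\in\mathbb F_2^{m\times(\lambda+1)}$ with last column $r$, and write $RA(x)=(Y\mid y)$. Then $Y$ is uniform and independent of $r$. Also $y=Yp'+F(x)r$, where $p'=(p_0,\dots,p_{\lambda-1})^T$. Choose a uniform $t\in\mathbb F_2^\lambda$ and set
$$\Phi(x)=(Y,\;y+Yt).$$
This is distributed as $(Y,YK)$ if $F(x)=0$, and as $(Y,Z)$ if $F(x)=1$. For fixed $R$ and $t$, it is affine in $x$.

Let $P$ have degree at most $d$, and let $e_0,e_1$ be the means of $(-1)^P$ under these two distributions. With $\beta=\mathbb E_x(-1)^{F(x)}$,
$$\mathbb E_{x,R,t}(-1)^{F(x)+P(\Phi(x))}=\frac{e_0-e_1}2+\beta\,\frac{e_0+e_1}2.$$
By Lemmas 5 and 7, both $\beta$ and the left side have magnitude at most $3^{-\kappa}$. Hence $|e_0-e_1|/2\le\alpha$. ∎

### 5.1 Programs and Padding

Fix a finite alphabet $\Sigma$ and a length $k\ge2$.

**Definition 2** *A program $B$ of shape $(s_0,\dots,s_k)$, where $s_0=s_k=1$, consists of matrices $B_{i,\sigma}\in\mathbb F_2^{s_{i-1}\times s_i}$ for $i\in[k]$ and $\sigma\in\Sigma$. It computes the function $B(w)=B_{1,w_1}\cdots B_{k,w_k}$ on $\Sigma^k$.*

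The *inner dimensions* $s_1,\dots,s_{k-1}$ may be zero. We identify a program with the list of its entries.

A *conjugate* of $B$ has matrices $G_{i-1}^{-1}B_{i,\sigma}G_i$, where the $G_i$ are invertible and $G_0=G_k=1$. Let $\operatorname{Mix}B$ be the conjugate with independent uniform $G_i$.

The following table describes further programs. Each $*$ is a fresh uniform block, for each layer and letter. The vector $t$ lists the dimensions added to the inner spaces, and the subscript $\lambda$ means that $\lambda$ is added to each. The blocks $C,D$ are arbitrary and may depend on the layer and letter.

| Program | First layer | Middle layers | Last layer |
|---|---|---|---|
| $B\oplus B'$ | $(B\ \ B')$ | $\begin{pmatrix}B&0\\0&B'\end{pmatrix}$ | $\begin{pmatrix}B\\B'\end{pmatrix}$ |
| Right padding $R_tB$ | $(B\ \ *)$ | $\begin{pmatrix}B&*\\0&*\end{pmatrix}$ | $\begin{pmatrix}B\\0\end{pmatrix}$ |
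| Left padding $L_tB$ | $(0\ \ B)$ | $\begin{pmatrix}*&*\\0&B\end{pmatrix}$ | $\begin{pmatrix}*\\B\end{pmatrix}$ |
| A right extension of $B$ | $(B\ \ C)$ | $\begin{pmatrix}B&C\\0&D\end{pmatrix}$ | $\begin{pmatrix}B\\0\end{pmatrix}$ |
| A left extension of $B$ | $(0\ \ B)$ | $\begin{pmatrix}D&C\\0&B\end{pmatrix}$ | $\begin{pmatrix}C\\B\end{pmatrix}$ |

The direct sum computes $B(w)+B'(w)$. Conjugation, padding and extension preserve the function. Left and right padding commute in distribution. Conjugating $B$ does not change the distribution of $\operatorname{Mix}L_\lambda R_\lambda B$, since invertible maps preserve uniform blocks.

**Lemma 10** *Let $M$ be a random program whose inner spaces are split into blocks of dimensions $a_i,z_i,\lambda$. Suppose that:*

- *For $i<k$, we have $M_{i,\sigma}=(A_{i,\sigma}\mid C_{i,\sigma}\mid Y_{i,\sigma})$, where the $A$'s and $C$'s are fixed and the $Y$'s are independent and uniform.*
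- *For $1<i<k$, the matrix $A_{i,\sigma}$ vanishes outside its first row block.*
- *In layer $k$, the first row block is fixed. The other entries are either all zero, or all uniform and independent of everything else.*

*Let $M'$ be obtained by replacing every $C_{i,\sigma}$ with a fresh uniform matrix. Then $\Delta(\operatorname{Mix}M,\operatorname{Mix}M')\le\alpha\sum_iz_i$.*

**Proof:** Let $M^j$ have the replacement made in the layers $i>j$. Thus $M^{k-1}=M$ and $M^0=M'$. Fix $1\le j<k$, take a uniform $K\in\mathbb F_2^{\lambda\times z_j}$, and conjugate $M^j$ at position $j$ by
$$G_j=G_j^{-1}=\begin{pmatrix}I&0&0\\0&I&0\\0&K&I\end{pmatrix}.$$
This does not change the distribution of $\operatorname{Mix}M^j$.

In layer $j+1$, the conjugation applies an invertible map to the last two row blocks. Within those rows, every column is either zero or uniform. So the layer keeps its distribution, independently of $K$ and of the other layers.

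In layer $j$, the conjugation replaces $C_{j,\sigma}$ by $C_{j,\sigma}+Y_{j,\sigma}K$. Stack the matrices $Y_{j,\sigma}$ into one matrix $Y$. The program is now an independent random affine function of $(Y,YK)$. The same function of $(Y,Z)$ is distributed as $M^{j-1}$. Since Mix is a random linear map, Lemma 9 gives $\Delta(\operatorname{Mix}M^j,\operatorname{Mix}M^{j-1})\le z_j\alpha$. Sum over $j$. ∎

**Corollary 11** *If $B$ is a right extension of $A$ with added dimensions $z$, then*
$$\Delta(\operatorname{Mix}R_\lambda B,\ \operatorname{Mix}R_{z+\lambda}A)\le\alpha\sum_iz_i.$$
*The same holds for left extensions, with $L$ in place of $R$.*

**Proof:** For right extensions, apply Lemma 10 to $R_\lambda B$. For left extensions, transpose all matrices and reverse the order of the layers and of the blocks. ∎

### 5.2 Equivalent Programs Are Indistinguishable

> **Algorithm 2** HIDING A PROGRAM $B$
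> 1. Let $\mathbf 0$ be the all-zero program with the same shape as $B$.
> 2. Output $\operatorname{Hide}B=\operatorname{Mix}L_\lambda R_\lambda(B\oplus\mathbf 0)$.

The output computes the same function as $B$. For fixed random choices, it is affine in the entries of $B$.

**Theorem 12** *Suppose $B$ and $B'$ have the same shape, with inner dimensions at most $s$, and compute the same function. Then $\Delta(\operatorname{Hide}B,\operatorname{Hide}B')\le8ks\alpha$.*

**Proof:** Write $[M]$ for $\operatorname{Mix}L_\lambda R_\lambda M$, and $M^\circ$ for $M$ with its last layer set to zero. We compare consecutive terms of
$$[B\oplus\mathbf 0],\qquad[B\oplus B'^\circ],\qquad[B^\circ\oplus B'],\qquad[B'\oplus\mathbf 0].$$

Both $B\oplus\mathbf 0$ and $B\oplus B'^\circ$ are right extensions of $B$, with the same added dimensions $z$. After left padding, each is a right extension of a program distributed as $L_\lambda B$. Fix the left padding and apply Corollary 11. Each of the first two terms is then within $ks\alpha$ of $\operatorname{Mix}R_{z+\lambda}L_\lambda B$, so their distance is at most $2ks\alpha$.

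The same bound holds for the last two terms, because $B^\circ\oplus B'$ is conjugate to $B'\oplus B^\circ$.

The two middle programs agree in all layers but the last. For $0<i<k$, let $V_i$ be the span of the row vectors obtained by multiplying their first $i$ layers along some word. Every first-layer matrix lies in $V_1$, and for $1<i<k$, layer $i$ maps $V_{i-1}$ into $V_i$. Their last layers agree on $V_{k-1}$, since on its spanning vectors they give $B(w)$ and $B'(w)$.

Change bases so that each $V_i$ is spanned by the final coordinates. Both programs become left extensions of one program $A$, with the same added dimensions $z'_i\le2s$. Fix the right padding and apply Corollary 11. Each middle term is within $2ks\alpha$ of $\operatorname{Mix}L_{z'+\lambda}R_\lambda A$. Their distance is at most $4ks\alpha$, and the total is $8ks\alpha$. ∎

## 6 The Reduction from Satisfiability

Let $\varphi$ be a 3-CNF with $N$ variables and $r$ clauses, and let $2\le k\le N$. After adding dummy variables, split the variables into $k$ groups of size $\lceil N/k\rceil$. An assignment is then a word $w\in\Sigma^k$, where $\Sigma=\{0,1\}^{\lceil N/k\rceil}$. There are at most $4^N$ words. Order them lexicographically, and let $u_{\min}$ be the first.

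For a program $U$, let $c_jU$ be obtained by setting $U_{i,\sigma}$ to zero whenever assigning $\sigma$ to group $i$ satisfies clause $j$. It computes $U(w)$ if $w$ violates clause $j$, and zero otherwise. This operation is linear and commutes with conjugation.

For a bit $b$ and a word $u$, let $T^{b,u}$ be the program whose first, middle and last layers are
$$\big(\mathbf 1_{\sigma=u_1}\ \ \mathbf 1_{\sigma>u_1}\big),\qquad
\begin{pmatrix}\mathbf 1_{\sigma=u_i}&\mathbf 1_{\sigma>u_i}\\0&1\end{pmatrix},\qquad
b\begin{pmatrix}\mathbf 1_{\sigma\ge u_k}\\1\end{pmatrix}.$$
It computes $b\cdot\mathbf 1_{w\ge u}$.

> **Algorithm 3** SAMPLER FOR $\varphi$
> 1. Pick a uniform bit $b$.
> 2. Pick independent uniform programs $U_1,\dots,U_r$ with inner dimensions $\lambda+1$.
> 3. Output the point $\operatorname{Hide}(T^{b,u_{\min}}\oplus c_1U_1\oplus\cdots\oplus c_rU_r)$ with label $b$.

The argument of Hide has inner dimensions $s=2+r(\lambda+1)$. The output has inner dimensions $W=2s+2\lambda$, and at most $k|\Sigma|W^2$ coordinates.

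To implement Mix with fair bits, draw $4\kappa$ uniform matrices for each $G_i$. Use the first invertible one, or the identity if there is none. A uniform square matrix is invertible with probability above $1/4$, so the total statistical error is at most $k3^{-\kappa}$.

**Theorem 13** *If $w$ satisfies $\varphi$, then the product of the $k$ output matrices selected by $w$ always equals the label. If $\varphi$ is unsatisfiable, then every polynomial of degree at most $d$ has agreement at most $\frac12+11ks\,4^N3^{-\kappa}$.*

**Proof:** If $w$ satisfies $\varphi$, every $c_jU_j$ vanishes at $w$, while $T^{b,u_{\min}}(w)=b$. This proves the first claim.

Suppose that $\varphi$ is unsatisfiable, and first assume that Mix is sampled exactly. Write
$$X(T)=\operatorname{Hide}(T\oplus c_1U_1\oplus\cdots\oplus c_rU_r).$$
List the programs $T^{1,u}$ in increasing order of $u$, and append $T^{0,u_{\min}}$. Consecutive programs $T,T'$ in this list compute functions that differ at exactly one word $u$. We claim that
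$$\Delta(X(T),X(T'))\le10ks\alpha.\tag{1}$$

Choose a clause $j$ that $u$ violates. Let $U^u$ be the random program with inner spaces split as $1+\lambda$ and layers
$$\big(\mathbf 1_{\sigma=u_1}\ \ *\big),\qquad
\begin{pmatrix}\mathbf 1_{\sigma=u_i}&*\\0&*\end{pmatrix},\qquad
\begin{pmatrix}*\\ *\end{pmatrix}.$$
Lemma 10, with $a_i=0$ and $z_i=1$, shows that $\operatorname{Mix}U^u$ is within $k\alpha$ of a uniform program. The point $X(T)$ is an independent random affine function of $U_j$, and conjugating $U_j$ does not change its distribution. So replacing $U_j$ by $U^u$ costs at most $k\alpha$.

Let $\tilde U^u$ be obtained from $U^u$ by flipping the top entry of its last-layer matrix for the letter $u_k$. The two programs have the same distribution. After $k-1$ layers, the first coordinate of the product along $w$ indicates whether $w$ and $u$ agree so far. Hence
$$\tilde U^u(w)=U^u(w)+\mathbf 1_{w=u}.$$
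Since $u$ violates clause $j$, the programs $T\oplus c_jU^u$ and $T'\oplus c_j\tilde U^u$ compute the same function. Fix $U^u$ and the other $U_i$. By Theorem 12, passing from $(T,U^u)$ to $(T',\tilde U^u)$ costs at most $8ks\alpha$. Replacing $\tilde U^u$ by a uniform program costs another $k\alpha$. This proves (1).

Summing (1) over the list, the points with labels $0$ and $1$ are at distance at most $10ks\,4^N\alpha$. The agreement of a polynomial exceeds $\frac12$ by at most half of this. Adding the sampling error gives the bound. ∎

**Proof of Theorem 2:** We may assume that $N$ is large. Let $n=(Nr)^C$ for an integer $C\ge\max(200,1/\varepsilon)$. Take $k=N$, $d=\lfloor n^{1/7}\rfloor$ and $\kappa=\lceil n^{1/50}\rceil$. By Lemma 7, the number of coordinates is
$$O(Nr^2\kappa^2d^{6.644})=O(n^{0.01+0.04+0.9492})\le n.$$
Pad with zeros. The sampler is constructed in polynomial time, and the target has degree $N\le n^\varepsilon$. Since $\kappa\ge N^4$ and $ks\le n$, we have $11ks\,4^N3^{-\kappa}\le2^{-\kappa}$. Apply Theorem 13. ∎

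To pass to circuits, we use the Razborov–Smolensky approximation.

**Fact 14** [Raz87, Smo87] *For an $\mathrm{AC}^0[2]$ circuit of size $T$ and depth $h$, any input distribution, and $0<\gamma\le\frac12$, some polynomial of degree at most $\lceil\log_2(T/\gamma)\rceil^h$ differs from the circuit with probability at most $\gamma$.*

**Proof of Theorem 3:** Suppose that the learner exists. Given $\varphi$, with $r=O(N^3)$ distinct clauses, take
$$k=\lceil N^{h/(h+1)}\rceil,\qquad d=N^{h'},\qquad\kappa=N^2.$$
Then $W=N^{O(1)}$.

A product of $k$ matrices can be computed in $h$ rounds, each multiplying groups of at most $g=\lceil k^{1/h}\rceil$ consecutive matrices. Every entry computed in a round is an XOR of at most $W^{g-1}$ ANDs. So the target has depth $2h$ and size $O(kW^{g+1})$. Choose
$$n=2^{\Theta(N^{1/(h+1)}\log N)}$$
larger than both this size and the number of coordinates. Then $T=2^{o(N)}$.

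Run the learner for at most $T$ steps on examples from Algorithm 3, padded with zeros. Reject unless it outputs a circuit of depth at most $h'$.

If $\varphi$ is satisfiable, then with probability $2/3$ the circuit has agreement at least $\frac12+\frac1T$. If $\varphi$ is unsatisfiable, apply Fact 14 with $\gamma=1/(8T)$. For large $N$ the resulting degree is at most $d$, so by Theorem 13 every possible output has agreement at most $\frac12+\frac1{4T}$.

Testing the circuit on $O(T^2)$ fresh examples separates the two cases. This decides 3-SAT in randomized time $2^{o(N)}$, contradicting rETH. ∎

## References

[ABX08] B. Applebaum, B. Barak, and D. Xiao. On basing lower-bounds for learning on worst-case assumptions. In *FOCS*, 2008.

[BBE+21] A. Bhattacharyya, É. Bonnet, L. Egri, S. Ghoshal, Karthik C. S., B. Lin, P. Manurangsi, and D. Marx. Parameterized intractability of Even Set and Shortest Vector Problem. *J. ACM*, 68(3), 2021.

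[BGGS16] A. Bhattacharyya, A. Gadekar, S. Ghoshal, and R. Saket. On the hardness of learning sparse parities. In *ESA*, 2016. arXiv:1511.08270.

[CHL+26] E. Chattopadhyay, P. Hatami, C. H. Lee, S. Lovett, A. Tal, and E. Viola. Exponential correlation bounds for polynomials. arXiv:2609.28839, 2026.

[CIKK16] M. Carmosino, R. Impagliazzo, V. Kabanets, and A. Kolokolova. Learning algorithms from natural proofs. In *CCC*, 2016.

[CRGS26] B. Cavalar, S. F. de Rezende, M. Gray, and R. Santhanam. ETH-hardness of learning monotone circuits and approximating their size. arXiv:2607.12331, 2026.

[DV21] A. Daniely and G. Vardi. From local pseudorandom generators to hardness of learning. In *COLT*, 2021.

[DVV16] A. Degwekar, V. Vaikuntanathan, and P. N. Vasudevan. Fine-grained cryptography. In *CRYPTO*, 2016.

[GGSW13] S. Garg, C. Gentry, A. Sahai, and B. Waters. Witness encryption and its applications. In *STOC*, 2013.

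[GK25] H. Goldberg and V. Kabanets. Witness encryption and NP-hardness of learning. In *CCC*, 2025.

[GKS10] P. Gopalan, S. Khot, and R. Saket. Hardness of reconstructing multivariate polynomials over finite fields. *SIAM J. Comput.*, 39(6), 2010.

[GLW14] C. Gentry, A. Lewko, and B. Waters. Witness encryption from instance independent assumptions. In *CRYPTO*, 2014.

[Hås01] J. Håstad. Some optimal inapproximability results. *J. ACM*, 48(4), 2001.

[IK02] Y. Ishai and E. Kushilevitz. Perfect constant-round secure computation via perfect randomizing polynomials. In *ICALP*, 2002.

[Kil88] J. Kilian. Founding cryptography on oblivious transfer. In *STOC*, 1988.

[KST23] C. Koch, C. Strassle, and L.-Y. Tan. Superpolynomial lower bounds for decision tree learning and testing. In *SODA*, 2023.

[Li26] X. Li. More on correlation bounds for polynomials. arXiv:2612.35847, 2026.

[Lov19] S. Lovett. The analytic rank of tensors and its applications. *Discrete Analysis*, 2019.

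[OT10] T. Okamoto and K. Takashima. Fully secure functional encryption with general relations from the decisional linear assumption. In *CRYPTO*, 2010.

[Raz87] A. Razborov. Lower bounds for the size of circuits of bounded depth with basis $\{\wedge,\oplus\}$. *Mathematical Notes*, 41, 1987.

[Smo87] R. Smolensky. Algebraic methods in the theory of lower bounds for Boolean circuit complexity. In *STOC*, 1987.

[Var26] G. Vardi. Hardness of learning juntas and decision trees from subexponential LWE. arXiv:2611.41514, 2026.

[Vio09] E. Viola. The sum of $d$ small-bias generators fools polynomials of degree $d$. *Computational Complexity*, 18(2), 2009.

## A Linear Targets with High Noise

We prove Theorem 4 by running a folded noise test, like that of [GKS10], at a noise rate close to $\frac12$. We use two known results.

**Fact 15** [CHL+26, Section 4.1] *There is an absolute constant $C_0$ such that if $f=(-1)^P$ with $\deg P\le d$, then $\big|\sum_{|v|=j}\hat f(v)\big|\le(C_0d)^j$ for every $j\ge1$.*

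**Fact 16** [BBE+21] *Fix $\gamma\ge1$. Given a system $Hv=\tau$ over $\mathbb F_2$ and a parameter $k$, it is W[1]-hard to tell whether it has a solution of weight at most $k$ or none of weight at most $\gamma k$.*

**Proof of Theorem 4:** Take an instance of Fact 16 with $n$ unknowns and $\gamma=4c$. Put
$$L=\lceil k\log_2n\rceil,\qquad\delta=2^{-\lceil6h\log_2L\rceil},\qquad\theta=\delta^k/2.$$
We may assume that $L$ is large. To generate an example, pick a uniform vector $y$, and a vector $e$ whose bits are independently $1$ with probability $(1-\delta)/2$. Output
$$x=H^Ty+e,\qquad b=\langle y,\tau\rangle.$$

If $Hv=\tau$ and $|v|\le k$, then $\langle v,x\rangle=b+\langle v,e\rangle$. This parity has agreement at least $\frac12+\theta$.

Now suppose that no solution has weight at most $4ck$. Let $f=(-1)^P$ with $\deg P\le d=L^{2h}$. Then
$$\mathbb E\,[(-1)^bf(x)]=\sum_j\delta^j\,\mathbb E_y\Big[(-1)^{\langle y,\tau\rangle}\sum_{|v|=j}\hat f(v)(-1)^{\langle v,H^Ty\rangle}\Big].$$
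Averaging over $y$ keeps only the $v$ with $Hv=\tau$, so the terms with $j\le4ck$ vanish. For fixed $y$, the inner sum is the level-$j$ Fourier sum of a translate of $f$, to which Fact 15 applies. Since $C_0d\delta\le\sqrt\delta/2$,
$$|\mathbb E\,[(-1)^bf(x)]|\le\sum_{j>4ck}(\sqrt\delta/2)^j\le\delta^{2ck}\le\theta^c/4.$$

A hypothesis has size at most $T=(n/\theta)^c$, and $\log(8T/\theta^c)=O(L\log L)$. By Fact 14, it differs from a polynomial of degree at most $d$ with probability at most $\theta^c/8$. Its agreement is therefore at most $\frac12+\theta^c/4$.

So running the learner and testing its output on $O(\theta^{-2c})$ examples decides the instance. Since $1/\theta=(k\log n)^{O(k)}\le f_0(k)\,n$ for a computable function $f_0$, this is a randomized fixed-parameter algorithm. ∎
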